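# MALI: Multiscale Accelerated Lazy Innovations for Finite-Sum Optimization on Every Dependency Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduction is optimal for smooth, strongly convex finite sums when gradients are evaluated one after another. When the evaluations are parallel, delayed, or made by workers of unequal speed, the optimal rate has been known only for a few regular patterns of computation. This paper determines it, up to logarithmic factors, for every pattern. We attach a combinatorial capacity to the dependency graph of the evaluations, and prove that it governs the number of correct digits a randomized algorithm can obtain. The upper bound is attained by MALI, an accelerated method that reuses stale same-sample gradient differences at all time scales. As consequences, we obtain the near-optimal running time for arbitrary worker speeds, and we show that memoryless delays cost almost nothing even when the data are partitioned among the workers.

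## 1 Introduction

Empirical risk minimization leads to the problem

$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta),\tag{1}$$

where each $\ell_i$ is convex and $L$-smooth and $\mathcal L$ is $\mu$-strongly convex. Let $\kappa=L/\mu$, let $\theta^\star$ be the minimizer, and write $F=\mathcal L-\mathcal L(\theta^\star)$. A sequential method reduces $F$ by a factor $\epsilon$ with $O((N+\sqrt{N\kappa})\log(1/\epsilon))$ gradient evaluations [1], and this is essentially optimal [24].

On a parallel system, the number of evaluations says little by itself. An evaluation must often start before earlier ones have returned, and a slow worker reports on a point that the others have long left. What is the best accuracy attainable under such constraints?

We use the graph oracle model of Woodworth et al. [25]. A computation is a finite nonempty directed acyclic graph $G$ with $|G|$ nodes, and $u\prec v$ means that there is a directed path from $u$ to $v$. At node $v$ the algorithm chooses an index $i_v$ and a point $\theta_v$, and receives $\ell_{i_v}(\theta_v)$ and $\nabla\ell_{i_v}(\theta_v)$. The choice may depend arbitrarily on $G$, on shared randomness, and on the answers at nodes $u\prec v$. The output $\hat\theta$ may use all answers. Minibatching, local steps, latencies, outages and time-varying speeds are all described by such graphs. *Our goal* is to determine, for every $G$, the minimax relative error

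$$\varepsilon(G)=\sup_p\ \inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_N:\ F(0)>0}\ \frac{\mathbb E F(\hat\theta)}{F(0)}.$$

### 1.1 Related work

Two lines of work bear on this question.

#### 1.1.1 Reusing stochastic gradients

**Lazy aggregation.** LAG [4] keeps a worker's old gradient until it has changed appreciably. CADA, by Chen, Guo, Sun and Yin [6], and its predecessor LASG [5] extend this to stochastic gradients. They measure change by an *innovation* $\nabla\ell_i(x)-\nabla\ell_i(x')$, in which one sample is evaluated at two points. Stale information is kept as long as the innovation is dominated by the recent movement of the iterates. CADA runs this rule inside a momentum method and absorbs the error in a Lyapunov function that records the movement. That principle is our starting point.

**Variance reduction and acceleration.** Same-sample differences underlie SVRG [11]. Nested versions appear in nonconvex optimization [27] and in private Frank–Wolfe methods [3]. Katyusha [1] accelerates SVRG by pulling the iterate toward a snapshot, and its loopless version refreshes the snapshot by a coin toss [12, 16]. We use all of these devices. Driggs et al. [8] accelerate estimators whose errors persist across iterations, with a suboptimal dependence on $N$.

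#### 1.1.2 Limits of parallel and asynchronous optimization

**Dependency graphs.** The general lower bounds of [25] involve only the depth and size of $G$, and that paper points out graphs on which they do not meet the known algorithms. For intermittent communication, the gap was later closed for bounded-variance oracles [26]. For finite sums, near-optimal rates are known for synchronous minibatches [1] and for local computation between synchronous rounds [14].

**Unequal speeds and delays.** Optimal time complexities are known for bounded-variance oracles under fixed [21] and time-varying [20] speeds. With variance reduction, this line has concentrated on nonconvex problems [10, 19, 22]. Analyses of convex asynchronous variance reduction typically depend on the largest delay [13, 17]. For data partitioned among $M$ workers with memoryless delays, Glasgow and Wootters [9] prove a bound of $\tilde O((N+\sqrt M\kappa)\log(1/\epsilon))$ uploads. To our knowledge, the optimal rate for (1) was not known for unequal speeds, for memoryless delays, or for general graphs.

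### 1.2 Our approach

A sequence of batch sizes $B_1,\dots,B_r\in\{1,\dots,N\}$ **fits** in $G$ if there are node sets $S_1,\dots,S_r$ such that $|S_j|\ge B_j$ and every node of $S_j$ precedes every node of $S_{j+1}$. Define the **cost** of a batch and the **capacity** of the graph by

$$\omega(B)=\min\Big\{1,\sqrt{B/\kappa}\Big\},\qquad \mathcal C(G)=\min\Big\{\sum_j\omega(B_j):\ (B_j)\text{ does not fit in }G\Big\}.\tag{2}$$

We prove that, for a universal constant $C$,

$$\frac{\mathcal C(G)}{C\log^2N}-1\ \le\ \log_2\frac1{\varepsilon(G)}\ \le\ 9+C\,\mathcal C(G)\,\log(2|G|)\,\log\Big(e+\frac N\kappa\Big).\tag{3}$$

The left inequality needs a method whose batches have total cost $\tilde O(1)$ per digit. Such a method can afford about $\sqrt{\kappa/B}$ batches of size $B$, for every $B$ simultaneously. It takes about $\sqrt\kappa$ iterations, so a noisy estimate built from $B$ samples has to be reused for about $\sqrt B$ accelerated steps. Lazy aggregation supplies a way to control this reuse.

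Our contributions are the following.

**c1)** We develop **M**ultiscale **A**ccelerated **L**azy **I**nnovations (**MALI**). Its batch schedule does not depend on $G$ and is near-optimal on every graph.

**c2)** We prove the matching lower bound for all randomized algorithms, with no restriction on the query points.

**c3)** We determine the optimal time for arbitrary fixed worker speeds, up to logarithms. For partitioned data with memoryless delays, we reduce the number of uploads to $\tilde O((N+\sqrt{N\kappa})\log(1/\epsilon))$ when each upload is one innovation.

## 2 MALI: Multiscale Accelerated Lazy Innovations

We first explain why two natural approaches lose a polynomial factor, and then present the method. Section 2.1 is motivation and is not used in the proofs.

### 2.1 The cost of one batch size and of direct reuse

Suppose that $\kappa\ge N$. With batch size $B$ and a full gradient every $E$ iterations, the guarantee for Katyusha is $O(E+\sqrt\kappa+\sqrt{\kappa E/B})$ iterations per digit [16]. Each iteration costs $(\sqrt B+\sqrt N/E)/\sqrt\kappa$ on average. The product is at least of order $\sqrt E+\sqrt N/E\ge N^{1/6}$, however $B$ and $E$ are tuned.

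One can instead keep estimates of many sizes. An estimate with error $e$ enters an accelerated analysis through a term $\langle e,z^k-\theta^\star\rangle$, where $z^k$ is the long-step sequence. Once the estimate is reused, $z^k$ depends on $e$. As in the analysis of CADA, we can replace $z^k-\theta^\star$ in expectation by the displacement of $z^k$ since the sample was drawn.

Bounding this displacement by its $E$ individual steps leads to batches of size $E^3$, which again loses $N^{1/6}$. To reach size $E^2$, the Lyapunov function must control the whole displacement directly.

### 2.2 Development of the algorithm

MALI has levels $d=0,\dots,h$, where $h=\lceil\log_4N\rceil$. Level $d$ stores two snapshots $w_d,z_d$ and a vector $\delta_d$. The top level stores $\delta_h=\nabla\mathcal L(w_h)$. For $d<h$, the vector $\delta_d$ estimates $\nabla\mathcal L(w_d)-\nabla\mathcal L(w_{d+1})$. We write $\Delta_B(x,x')$ for an average of $B$ sampled innovations $\nabla\ell_i(x)-\nabla\ell_i(x')$.

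Fix positive weights $\gamma_0,\dots,\gamma_h$ with sum one and $\gamma_{d+1}\ge\gamma_d/2$. Uniform weights suffice for (3). Set

$$\alpha=\frac1{16\sqrt\kappa},\quad \eta=\frac{\gamma_0}{16\sqrt{L\mu}},\quad K=\Big\lceil\frac{128\sqrt\kappa}{\gamma_0}\Big\rceil,\quad \pi_d=\frac{\gamma_0}{2^d\gamma_d},\quad \tau_d=\frac{(1-\alpha)2^{-d}}{\sum_{j=0}^h2^{-j}}.$$

Then $1=\pi_0\ge\pi_1\ge\dots\ge\pi_h$. A superscript $k$ on a stored quantity denotes its value at the start of iteration $k$. The update is

$$\begin{aligned}
y^k&=\alpha\Big(2z^k-\sum_d\gamma_dz_d^k\Big)+\sum_d\tau_dw_d^k, &\qquad g^k&=\Delta_1(y^k,w_0^k)+\sum_d\delta_d^k,\\
z^{k+1}&=z^k-\eta g^k, &\qquad \theta^{k+1}&=y^k+2\alpha(z^{k+1}-z^k).
\end{aligned}\tag{4}$$

**Algorithm 1: one phase of MALI**

1. Given $\theta^0$, set $z^0=w_d=z_d=\theta^0$ for all $d$. Set $\delta_h=\nabla\mathcal L(\theta^0)$, and $\delta_d=0$ for $d<h$.
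2. For $k=0,\dots,K-1$:
   - Perform the update (4).
   - Draw an independent level $\nu=\nu^k\in\{0,\dots,h\}$ with $\Pr(\nu\ge d)=\pi_d$.
   - Set $w_d=\theta^{k+1}$ and $z_d=z^{k+1}$ for $d\le\nu$. Set $\delta_d=0$ for $d<\nu$.
   - If $\nu<h$, set $\delta_\nu=\Delta_{4^\nu}(\theta^{k+1},w_{\nu+1})$. Otherwise set $\delta_h=\nabla\mathcal L(\theta^{k+1})$.
   - Leave the levels above $\nu$ unchanged.
3. Return $\bar\theta=\frac1K\sum_{k=1}^K\theta^k$.

**The role of the two snapshots.** The pull toward $w_d$ is Katyusha's negative momentum, applied at each level. It controls the variance of $\delta_d$. The push away from $z_d$ controls the correlation between $\delta_d$ and later iterates. It amounts to adding restarted online learners to a base learner, in the spirit of Cutkosky [7].

**The role of the coins.** CADA tests at every step whether the innovation is dominated by the progress. MALI refreshes at rates that make an inequality of this kind hold in expectation (Lemma 2). Since the coins ignore the data, they cause no selection bias, and the batch sizes can be drawn in advance.

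**Memory.** The method stores $O(\log N)$ vectors.

## 3 Convergence and Optimality of MALI

We use two assumptions.

**Assumption 1.** Each $\ell_i$ is convex and $L$-smooth, $\mathcal L$ is $\mu$-strongly convex, $N\ge2$, and $\kappa\ge4$.

**Assumption 2.** Each $\Delta_B(x,x')$ uses fresh randomness, independent of the levels $\nu^k$. Its mean is $\nabla\mathcal L(x)-\nabla\mathcal L(x')$, and its variance is at most $\frac1{BN}\sum_i\|\nabla\ell_i(x)-\nabla\ell_i(x')\|^2$.

Assumption 2 concerns the implementation only. It holds when the $B$ indices are independent and uniform.

### 3.1 Steps of the Lyapunov analysis

Let $\mathcal D(x,y)=\mathcal L(x)-\mathcal L(y)-\langle\nabla\mathcal L(y),x-y\rangle$, and define

$$e^k=g^k-\nabla\mathcal L(y^k),\qquad \hat z^k=2z^{k+1}-\sum_d\gamma_dz^k_d,\qquad \Phi^k(z)=\|z-\theta^\star\|^2+\sum_d\gamma_d\|z-z_d^k\|^2.$$

The first lemma describes one update with an arbitrary gradient error.

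**Lemma 1.** Under Assumption 1,

$$\begin{aligned}
F(\theta^{k+1})\le{}&\sum_d\tau_d\big[F(w_d^k)-\mathcal D(w_d^k,y^k)\big]-\alpha\langle e^k,\hat z^k-\theta^\star\rangle\\
&+\frac\alpha{2\eta}\Big[\Phi^k(z^k)-\Phi^k(z^{k+1})-\|z^{k+1}-z^k\|^2\Big].
\end{aligned}$$

The inner product need not have mean zero, because most of $e^k$ is stale. We compare it with the *progress*

$$P^k=\sum_d\tau_d\mathcal D(w_d^k,y^k)+\frac\alpha{2\eta}\Big[\|z^{k+1}-z^k\|^2+\sum_d\gamma_d\pi_d\|z^{k+1}-z_d^k\|^2\Big].$$

**Lemma 2.** Under Assumptions 1 and 2, $-\alpha\,\mathbb E\langle e^k,\hat z^k-\theta^\star\rangle\le\mathbb EP^k$.

Lemma 1 already supplies the first two parts of $P^k$ with a negative sign. The third is released whenever a snapshot $z_d$ is refreshed. This suggests the **Lyapunov function**

$$\mathcal V^k=\sum_d\frac{\tau_d}{\pi_d}F(w_d^k)+\frac\alpha{2\eta}\Phi^k(z^k).$$

**Lemma 3.** Under Assumptions 1 and 2, $\mathbb E\mathcal V^{k+1}-\mathbb E\mathcal V^k\le-\alpha\,\mathbb EF(\theta^{k+1})$.

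### 3.2 Main results

We state the guarantee of one phase for general batch prices.

**Theorem 1 (one phase).** Under Assumptions 1 and 2, $\mathbb EF(\bar\theta)\le F(\theta^0)/4$.

Let $0<t_0\le\dots\le t_h$. Suppose that computing $\Delta_{4^d}$ has expected price at most $t_d$ for $d<h$, and that a full gradient has expected price at most $t_h$. Then a phase has expected price at most

$$t_h+258\sqrt\kappa\sum_{d=0}^h\frac{t_d}{2^d\gamma_d}.\tag{5}$$

The weights $\gamma_d\propto\sqrt{t_d/2^d}$ are admissible, and make the sum in (5) equal to $\big(\sum_d\sqrt{t_d/2^d}\big)^2$.

Taking the costs (2) as prices gives a bound for all graphs.

**Theorem 2 (upper bound).** Under Assumption 1, for every $G$,

$$\varepsilon(G)\le2^{\,1-\mathcal C(G)/(1034(h+1)^2)}.$$

**Theorem 3 (lower bound).** Under Assumption 1, for every $G$, with $b=\lceil\log_2(32|G|^3)\rceil$,

$$\varepsilon(G)\ge2^{-9}\exp\big(-96\,b\,\mathcal C(G)\ln(e+N/\kappa)\big).$$

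Theorems 2 and 3 give (3). Theorem 2 holds in every dimension, while the instance in Theorem 3 has large dimension, as is usual for oracle lower bounds. MALI uses the graph only to execute batches one after another. Hence no more intricate use of the graph gains more than logarithmic factors.

## 4 Applications

**Workers of unequal speed.** Suppose that $M$ workers can access all the data, worker $m$ needs $s_m$ seconds per gradient, and communication is instantaneous. Let

$$t(B)=\min\Big\{t:\sum_m\lfloor t/s_m\rfloor\ge B\Big\},\qquad H=\max\Big\{t(N),\ \sqrt\kappa\max_{1\le B\le N}\frac{t(B)}{\sqrt B}\Big\}.$$

**Corollary 1.** For $\epsilon\le2^{-18}$, the optimal time to reach relative error $\epsilon$ is $\tilde\Theta(H\log(1/\epsilon))$, even if workers may wait or be interrupted. The hidden factors are polylogarithmic in $M$, $N$, $\kappa$ and $\log(1/\epsilon)$, and do not depend on the speeds.

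For example, if $s_m=\sqrt m$ and $M\ge N$, then $t(B)\asymp\sqrt B$ and $H\asymp\sqrt N+\sqrt\kappa$. For $\kappa\ge N$, the best tuning of the Katyusha bound in Section 2.1 gives $N^{1/6}\sqrt\kappa$.

**Memoryless delays with partitioned data.** Consider the model of [9] with equal rates. Each of $M\ge8$ workers holds $N/M$ losses, assigned arbitrarily. At each step an independent, uniformly random worker uploads the result of its job and receives a new one. Jobs cannot be interrupted, so an upload is $M$ steps old on average.

**Corollary 2.** MALI reaches relative error $\epsilon\le1/2$ with an expected number of uploads

$$O\Big(\big(N+M\log M+\sqrt{N\kappa}+W\sqrt\kappa\big)\log\frac1\epsilon\Big),$$

where $W=\sqrt M\log^2M$ if a job may be one innovation, and $W=M^{2/3}$ if every job is a single gradient.

Both bounds improve on $\tilde O((N+\sqrt M\kappa)\log(1/\epsilon))$. With innovations and $N\ge M\log^4M$, the count is $O((N+\sqrt{N\kappa})\log(1/\epsilon))$. For $\kappa\gtrsim N$ and small $\epsilon$, this is optimal up to a constant even without delays [24].

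**Depth and size do not determine the rate.** Let $M\ge N\ge Q$. Suppose that $M$ workers each make $Q$ consecutive evaluations in each of $R$ rounds, and exchange information between rounds. A set of $Q$ nodes that all follow a given node must reach a later round than that node. Thus $R+1$ batches of size $Q$ do not fit, and $\mathcal C\le(R+1)\sqrt{Q/\kappa}$.

The graph with $QR$ synchronized layers of $M$ nodes has the same depth and size. Every sequence of $QR$ batches fits in it, so its capacity is at least $QR/\sqrt\kappa$.

## 5 Conclusions

We characterized the attainable accuracy for smooth, strongly convex finite sums on every dependency graph, up to logarithmic factors in the number of digits. The algorithm charges stale same-sample innovations to the progress of the iterates, as CADA does, and extends this accounting to all time scales of an accelerated method.

Two questions remain. We do not know which logarithms in (3) are necessary. We also do not know whether the exponent $2/3$ for single-gradient jobs is optimal when $N<M^{4/3}$.

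---

# Supplementary material

## A Supporting facts

**Fact 1.** A convex $L$-smooth function $f$ satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2L(f(x)-f(y)-\langle\nabla f(y),x-y\rangle)$ [15, Theorem 2.1.5]. Hence, for all $x,x',y$,

$$\frac1N\sum_i\|\nabla\ell_i(x)-\nabla\ell_i(y)\|^2\le2L\mathcal D(x,y),$$

$$\frac1N\sum_i\|\nabla\ell_i(x)-\nabla\ell_i(x')\|^2\le4L\big(\mathcal D(x,y)+\mathcal D(x',y)\big).$$

**Fact 2.** If $z^+=z-\eta g$, then $2\eta\langle g,z^+-a\rangle=\|z-a\|^2-\|z^+-a\|^2-\|z^+-z\|^2$ for every $a$.

**Fact 3.** The parameters satisfy

$$\alpha\eta L=\frac{\gamma_0}{256},\qquad \frac\alpha{\eta\mu}=\frac1{\gamma_0},\qquad \sum_d\tau_d=1-\alpha,\qquad \frac{2^{-d}}4\le\tau_d\le2^{-d}.$$

In Sections B–D we drop the superscript $k$ and write $+$ for $k+1$. We also set $u_d=z^+-z_d$, $\mathcal D_d=\mathcal D(w_d,y)$ and $q_d=\gamma_d\pi_d=\gamma_02^{-d}$.

## B Proof of Lemma 1

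Let $\mathcal L_y(x)=\mathcal L(y)+\langle\nabla\mathcal L(y),x-y\rangle$. By (4), $\theta^+=\alpha\hat z+\sum_d\tau_dw_d$ is a convex combination. Smoothness gives

$$\mathcal L(\theta^+)\le\alpha\mathcal L_y(\hat z)+\sum_d\tau_d\mathcal L_y(w_d)+2L\alpha^2\|z^+-z\|^2.$$

Here $\mathcal L_y(w_d)=\mathcal L(w_d)-\mathcal D_d$. Convexity gives $\mathcal L_y(\hat z)\le\mathcal L(\theta^\star)+\langle g-e,\hat z-\theta^\star\rangle$.

Since $\hat z-\theta^\star=(z^+-\theta^\star)+\sum_d\gamma_d(z^+-z_d)$, Fact 2 yields

$$\langle g,\hat z-\theta^\star\rangle=\frac1{2\eta}\big[\Phi(z)-\Phi(z^+)-2\|z^+-z\|^2\big].$$

Combining these relations and using $2L\alpha^2\le\alpha/(2\eta)$ proves the lemma. ∎

## C Proof of Lemma 2

The exact differences telescope, so $e=e_{\rm f}+\sum_{d<h}e_d$, where

$$e_{\rm f}=\Delta_1(y,w_0)-\nabla\mathcal L(y)+\nabla\mathcal L(w_0),\qquad e_d=\delta_d-\nabla\mathcal L(w_d)+\nabla\mathcal L(w_{d+1}).$$

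**The fresh error.** The vector $\hat z-2(z^+-z)$ is determined before $e_{\rm f}$ is drawn. By Assumption 2, Young's inequality and Fact 1,

$$-\mathbb E\langle e_{\rm f},\hat z-\theta^\star\rangle=-2\mathbb E\langle e_{\rm f},z^+-z\rangle\le\frac1{2\eta}\mathbb E\|z^+-z\|^2+4\eta L\,\mathbb E\mathcal D_0.\tag{6}$$

**One stale error.** Fix $d<h$ and condition on all the levels $\nu^0,\dots,\nu^{K-1}$. Consider the last iteration before $k$ whose level was at least $d$. If there is none, or if its level exceeded $d$, then $w_d=w_{d+1}$ and $\delta_d=0$, so $e_d=0$.

Otherwise $\delta_d$ was sampled at the end of that iteration. The current $w_j$ and $z_j$ with $j\ge d$ were all determined before this sample. In either case, $e_d$ has mean zero given those snapshots. Assumption 2 bounds its variance in terms of $w_d$ and $w_{d+1}$. Fact 1 holds for every $y$, including the current one, so

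$$\mathbb E\|e_d\|^2\le4^{-d}\cdot4L\,\mathbb E[\mathcal D_d+\mathcal D_{d+1}].\tag{7}$$

Put $\beta_d=2-\sum_{j<d}\gamma_j\in[1,2]$. Substituting $z^+=z_d+u_d$, and $z_j=z_d+u_d-u_j$ for $j<d$, gives

$$\hat z-\theta^\star=\Big[\beta_dz_d-\sum_{j\ge d}\gamma_jz_j-\theta^\star\Big]+\beta_du_d+\sum_{j<d}\gamma_ju_j.$$

The inner product of $e_d$ with the bracket has mean zero. Therefore

$$-\mathbb E\langle e_d,\hat z-\theta^\star\rangle\le\mathbb E\Big[\|e_d\|\Big(2\|u_d\|+\sum_{j<d}\gamma_j\|u_j\|\Big)\Big].\tag{8}$$

**Summing over levels.** Let $X^2=\sum_{d<h}\|e_d\|^2/q_d$ and $U^2=\sum_dq_d\|u_d\|^2$. The Cauchy–Schwarz inequality gives $\sum_{d<h}\|e_d\|\|u_d\|\le XU$. Since $\pi_j\ge\pi_d$ for $j<d$ and $\sum_d\gamma_d=1$, it also gives

$$\sum_{d<h}\sum_{j<d}\gamma_j\|e_d\|\|u_j\|\le\Big(\sum_{d<h}\sqrt{\gamma_d}\,\frac{\|e_d\|}{\sqrt{q_d}}\Big)\Big(\sum_j\sqrt{\gamma_j}\,\sqrt{q_j}\|u_j\|\Big)\le XU.$$

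So the right sides of (8) sum to at most

$$3\mathbb E[XU]\le\frac1{2\eta}\mathbb EU^2+\frac{9\eta}2\mathbb EX^2.$$

By (7), $\mathbb EX^2\le\frac{12L}{\gamma_0}\sum_d2^{-d}\mathbb E\mathcal D_d$. Adding (6) and multiplying by $\alpha$, we obtain

$$-\alpha\mathbb E\langle e,\hat z-\theta^\star\rangle\le\frac\alpha{2\eta}\mathbb E\big[\|z^+-z\|^2+U^2\big]+\frac{58\alpha\eta L}{\gamma_0}\sum_d2^{-d}\mathbb E\mathcal D_d.$$

By Fact 3, the coefficient of $\mathbb E\mathcal D_d$ is $\frac{58}{256}2^{-d}\le\tau_d$. ∎

## D Proof of Lemma 3

Level $d$ is refreshed with probability $\pi_d$, independently of $\theta^+$, $z^+$ and the current state. Averaging over $\nu^k$ gives

$$\mathbb E_{\nu^k}\mathcal V^{k+1}-\mathcal V^k=(1-\alpha)F(\theta^+)-\sum_d\tau_dF(w_d)+\frac\alpha{2\eta}\Big[\Phi(z^+)-\Phi(z)-\sum_dq_d\|u_d\|^2\Big].$$

By Lemma 1, the right side is at most $-\alpha F(\theta^+)-P^k-\alpha\langle e,\hat z-\theta^\star\rangle$. Taking expectations and applying Lemma 2 completes the proof. ∎

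## E Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We have $\tau_d/\pi_d\le\gamma_d/\gamma_0$ and $\|\theta^0-\theta^\star\|^2\le2F(\theta^0)/\mu$. Fact 3 then gives $\mathcal V^0\le2F(\theta^0)/\gamma_0$. Summing Lemma 3, and using convexity and $\mathcal V^K\ge0$,

$$\mathbb EF(\bar\theta)\le\frac{\mathcal V^0}{\alpha K}\le\frac{32\sqrt\kappa}{\gamma_0K}F(\theta^0)\le\frac14F(\theta^0).$$

A phase uses one initial full gradient and $K$ single innovations. In expectation it also uses at most $K\pi_d$ batches of level $d$. Since $\pi_0=1$ and $K\pi_d\le129\sqrt\kappa/(2^d\gamma_d)$, we get (5). Finally, $t_{d+1}\ge t_d$ implies $\gamma_{d+1}\ge\gamma_d/\sqrt2$ for the stated weights. ∎

**Proof of Theorem 2.** Use uniform weights. Implement $\Delta_B$ as two batches of $B$ gradients with the same independent uniform indices. The prices $t_d=2\omega(4^d)$ dominate the resulting costs. By (5), a phase has expected cost at most $2+516(h+1)^2\le517(h+1)^2$.

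The cost depends only on the levels $\nu^k$. Draw them conditionally on the cost being at most $Z=1034(h+1)^2$. This event has probability at least $1/2$ by Markov's inequality. As $F\ge0$, the conditioned phase satisfies $\mathbb EF(\bar\theta)\le F(\theta^0)/2$.

Starting from $0$, run $\lceil\mathcal C(G)/Z\rceil-1$ such phases, with all levels drawn in advance. The resulting batch sequence costs less than $\mathcal C(G)$, so it fits in $G$. Execute batch $j$ on $S_j$, whose nodes see the answers of all earlier batches. ∎

## F Proof of Theorem 3

The instance is a chain in the style of Nesterov [15]. Its directions are hidden as in [24], and each link is held by a fraction of the losses, as in [2, 14]. We give the links different rarities and scale the coordinates to match. Crossing the chain will then exhibit a prescribed batch sequence inside $G$.

### F.1 The instance

Let $(B_1,\dots,B_r)$ attain $\mathcal C(G)$. No sequence of $|G|+1$ batches fits, so the minimum exists and $r\le|G|+1\le2|G|$.

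The chain has $J=1+4br$ links. Link $j$ has parameters $\omega_j,c_j$ and a set of holders $A_j\subseteq\{1,\dots,N\}$. Link 1 has $\omega_1=c_1=1$ and is held by every loss. Then, for each $B=B_1,\dots,B_r$ in order, we append four *blocks* of $b$ links. These links have

$$\omega_j=\omega(B),\qquad c_j=\frac{\kappa\,\omega(B)}{4B},$$

and their sets $A_j$ are independent and uniform of size $\lceil N/B\rceil$. Every link satisfies

$$1/c_j\ge\omega_j,\qquad Nc_j/|A_j|\le\kappa\omega_j/4.\tag{9}$$

Set $\omega_{J+1}=1$ and

$$m_j=\omega_j+\omega_{j+1},\qquad \Pi=\prod_{j=1}^J(1+3/c_j),\qquad \zeta=\frac1{2J\Pi}.$$

Let $\xi_1,\dots,\xi_J$ be independent unit vectors supported on disjoint groups of $p_0$ coordinates, with independent entries $\pm p_0^{-1/2}$. Put $x_0(\theta)=1$ and $x_j(\theta)=\langle\xi_j,\theta\rangle/\sqrt{m_j}$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\min\{(t-\zeta)_+,1\}$, and let

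$$f_i(\theta)=\sum_{j:\,i\in A_j}\frac{Nc_j}{|A_j|}\,\phi\big(x_{j-1}(\theta)-x_j(\theta)\big).$$

Each $f_i$ is convex and nonnegative, with $f_i(0)\le1/2$. Suppose that $\theta$ changes by $\dot\theta$ and $x_j$ changes by $\dot x_j$. Then

$$\sum_j\omega_j(\dot x_{j-1}-\dot x_j)^2\le2\sum_jm_j\dot x_j^2\le2\|\dot\theta\|^2.$$

With (9), this shows that $f_i$ is $\kappa/2$-smooth. It is also $\Lambda$-Lipschitz for some $\Lambda\ge1$ that does not depend on $p_0$ or on the random choices. All these properties survive the deletion of links.

Next we make distant queries uninformative. Let $\sigma=5\Lambda^2$ and

$$\psi(\theta)=2\Lambda\Big(\sqrt{\|\theta\|^2+\sigma^2}-\sqrt{4+\sigma^2}\Big)-\sigma,\qquad \tilde f_i=\frac1{2\sigma}\int_{-\sigma}^\sigma\max\{f_i+s,\psi\}\,ds.$$

The function $\psi$ is convex, $2\Lambda$-Lipschitz and $1$-smooth, and $\tilde f_i$ is convex. Its gradient is $\chi\nabla f_i+(1-\chi)\nabla\psi$, where $\chi$ is $(f_i-\psi+\sigma)/(2\sigma)$ clipped to $[0,1]$. Hence $\tilde f_i$ is smooth with constant $\kappa/2+(3\Lambda)^2/(2\sigma)\le\kappa/2+1$.

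If $\|\theta\|\le2$, then $\psi\le-\sigma$ and so $\tilde f_i=f_i$. There is also an $R_0\ge3$, independent of $p_0$ and of the random choices, such that $\tilde f_i=\psi$ whenever $\|\theta\|\ge R_0$. The losses

$$\ell_i(\theta)=\mu\Big(\tilde f_i(\theta)+\tfrac12\|\theta\|^2\Big)$$

satisfy Assumption 1, because $\kappa/2+2\le\kappa$.

### F.2 The minimizer

First minimize with $f_i$ in place of $\tilde f_i$. The minimizer lies in the span of the $\xi_j$, and its coordinates minimize

$$\sum_jc_j\phi(x_{j-1}-x_j)+\frac12\sum_jm_jx_j^2.$$

Clipping the coordinates to $[0,1]$ increases no term, so $x_j\in[0,1]$. Put $\lambda_j=c_j(x_{j-1}-x_j-\zeta)_+$ and $\lambda_{J+1}=0$. Stationarity reads $\lambda_j=m_jx_j+\lambda_{j+1}$.

We show by downward induction that $\lambda_j\le(2+\omega_j)x_j$. This holds for $j=J$. Suppose that it holds for some $j\ge2$. If $\lambda_j>0$, then (9) gives

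$$x_{j-1}\ge x_j+\frac{\lambda_j}{c_j}\ge\lambda_j\frac{(1+\omega_j)^2}{2+\omega_j}\ge\frac{\lambda_j}{2-\omega_j}.$$

The last step uses $(1+\omega)^2(2-\omega)\ge2+\omega$ on $[0,1]$. Thus $\lambda_j\le(2-\omega_j)x_{j-1}$, which is also true if $\lambda_j=0$. Adding $m_{j-1}x_{j-1}$ completes the induction.

It follows that $\sum_jm_jx_j^2\le\sum_jm_jx_j=\lambda_1\le3$. The point therefore lies strictly inside the ball of radius 2, and by convexity it equals $\theta^\star$.

Moreover, $x_{j-1}\le x_j+\zeta+\lambda_j/c_j\le(1+3/c_j)x_j+\zeta$. Unrolling gives $1\le\Pi(x_J+J\zeta)$. We conclude that

$$\|\theta^\star\|\le\sqrt3,\qquad x_J(\theta^\star)\ge\frac1{2\Pi},\qquad 0<F(0)\le\frac\mu2.\tag{10}$$

### F.3 What a node can learn

Fix an algorithm and define a *truncated run* along the order of $G$. Let $n(v)$ be the largest link opened by an ancestor of $v$, or $0$ if there is none. Node $v$ is answered using the loss from which all links $j>n(v)+1$ have been deleted. It *opens* link $n(v)+1$ if $n(v)<J$ and $i_v\in A_{n(v)+1}$. We treat the output as the query of one extra node that follows all the others.

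The *$j$-blocked run* is the truncated run with $A_j$ replaced by the empty set. It never uses links $j,\dots,J$, so it is independent of $(A_l,\xi_l)_{l\ge j}$.

**Observation.** If $n(v)<j$ in the truncated run, then $v$ makes the same query in the $j$-blocked run.

Indeed, every ancestor $u$ of $v$ has $n(u)<j$ and does not open link $j$. So link $j$ is either deleted from the answer at $u$ or not held by $i_u$. By induction along $G$, all these ancestors have the same queries, answers and opened links in both runs.

For a point $\theta$ independent of $\xi_j$ with $\|\theta\|\le R_0$, we have $\mathbb E\langle\xi_j,\theta\rangle^2\le R_0^2/p_0$. Apply Chebyshev's inequality to the queries of the blocked runs and take a union bound. For large enough $p_0$, the following event has probability at least $3/4$:

$$|x_j(\theta_v)|\le\zeta/2\quad\text{whenever } j>n(v)\text{ and }\|\theta_v\|\le R_0.\tag{11}$$

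Under (11), every deleted link has zero value and gradient at a query of norm at most $R_0$. At larger norms the answer does not involve the links. Hence the truncated run coincides with the actual run.

### F.4 The last link is unlikely to be opened

Fix a block belonging to batch size $B$, and a node set $I$ with $|I|\le B/4$. For a link $j$ of this block, let $E_j$ be the event that $A_j$ contains an index queried by a node of $I$ in the $j$-blocked run. By the observation, a node of $I$ can open link $j$ only if $E_j$ occurs.

Condition on the algorithm's randomness, on all the $\xi_l$, and on $A_1,\dots,A_{j-1}$. This determines the earlier events $E_l$ and the $j$-blocked run. A fixed index lies in $A_j$ with probability $\lceil N/B\rceil/N\le2/B$, so $E_j$ has conditional probability at most $1/2$. Thus nodes of $I$ open all $b$ links of the block with probability at most $2^{-b}$.

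Apply this to every block and to every order interval $[u,w]=\{v:u\preceq v\preceq w\}$ of size at most $B/4$. The total probability is at most $4r|G|^22^{-b}\le1/4$.

Suppose that none of these events occurs, and yet link $J$ is opened. Then there are nodes $v_1\prec\dots\prec v_J$ such that $v_j$ opens link $j$. For a block with links $a+1,\dots,a+b$, the interval $[v_{a+1},v_{a+b}]$ must have more than $B/4$ nodes. Each of these intervals strictly precedes the next. Merging them in groups of four shows that $(B_1,\dots,B_r)$ fits in $G$, a contradiction.

### F.5 Conclusion

With probability at least $1/2$, (11) holds and link $J$ is never opened. Then either $\|\hat\theta\|>R_0$ or $|x_J(\hat\theta)|\le\zeta/2$. Since $m_J\ge1$, (10) gives $\|\hat\theta-\theta^\star\|\ge1/(4\Pi)$ in both cases. By strong convexity, $F(\hat\theta)/F(0)\ge1/(16\Pi^2)$. Some realization of the instance therefore has expected relative error at least $1/(32\Pi^2)$.

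It remains to bound $\Pi$. For a link of batch size $B$, the quantity $3/c_j$ equals $12\omega(B)$ if $B\le\kappa$, and is at most $12N/\kappa$ otherwise. In both cases $\ln(1+3/c_j)\le12\omega(B)\ln(e+N/\kappa)$. Hence

$$\Pi\le4\exp\big(48\,b\,\mathcal C(G)\ln(e+N/\kappa)\big),$$

which proves the theorem. ∎

## G Proof of Corollary 1

Let $G_T$ have one node for each interval $[(j-1)s_m,js_m]\subseteq[0,T]$ of each worker $m$. Put $u\prec v$ when $u$ ends no later than $v$ starts. Note that $H=\max_{B\le N}t(B)/\omega(B)$.

**Upper bound.** Every time window of length $2t(B)$ contains at least $B$ complete jobs. A sequence therefore fits if $2\sum_jt(B_j)\le T$, which gives $\mathcal C(G_T)\ge T/(2H)$. By Theorem 2, time $O(H\log^2N\log(1/\epsilon))$ suffices.

**Lower bound.** A job of length $s_m$ with any starting time contains a full cell of the grid with spacing $s_m/2$. An algorithm that waits or interrupts during time $T$ can thus be simulated on $G_{2T}$. It is enough to bound $T$ from below when $\varepsilon(G_T)\le\epsilon$.

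First, $|G_T|>N/2$. To see this, take $\ell_i(\theta)=\frac\mu2\|\theta\|^2-\mu N\sigma_i\theta_i$ with independent uniform signs $\sigma_i$. Each unqueried sign contributes at least $1/N$ to the expected relative error. It follows that $t(N)\le2T$.

Let $B$ attain $H$. Any $B$ jobs span a time of at least $t(B)$, so $\lfloor T/t(B)\rfloor+1\le3T/t(B)$ batches of size $B$ do not fit. Hence $\mathcal C(G_T)\le3T/H$. Theorem 3 now gives

$$T\gtrsim\frac{H\log(1/\epsilon)}{\log(2|G_T|)\,\log(e+N/\kappa)}.$$

We may assume that $T\le H\log(1/\epsilon)$. Since $H\le\sqrt\kappa N\min_ms_m$, we then have $|G_T|\le MN\sqrt\kappa\log(1/\epsilon)$. ∎

## H Proof of Corollary 2

Let $j=2$ if a job may be an innovation, and $j=3$ if it is a single gradient. As in [21], we discard results that belong to earlier requests.

**Sampling.** Let $B\le M/8$, and count uploads from the start of the request. At its first upload, a worker draws a uniform local index and begins the requested innovation. The innovation is complete at its $j$-th upload. We average the innovations of the first $B$ workers to finish.

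By symmetry, these workers form a uniform $B$-subset, independent of the past. The average is therefore unbiased. The centered local means sum to zero, so the innovations of two distinct random workers have nonpositive covariance. Assumption 2 holds.

**Duration.** Put $\rho=\lfloor(M/B)^{1/j}\rfloor\ge2$ and $a_s=B\rho^{j-s}$, so that $a_0\le M$ and $a_j=B$. For $s=1,\dots,j$, stage $s$ lasts until $a_s$ workers have uploaded at least $s$ times.

During stage $s$, at least $a_{s-1}-a_s\ge a_{s-1}/2$ workers have uploaded exactly $s-1$ times. The stage therefore takes at most $2Ma_s/a_{s-1}=2M/\rho$ steps in expectation. The whole request takes $O(M^{1-1/j}B^{1/j})$ steps. For $B>M/8$, we average $\lceil B/\lfloor M/8\rfloor\rceil$ consecutive requests of size $\lfloor M/8\rfloor$, which takes $O(B)$ steps.

A full gradient needs $N/M+1$ uploads from every worker. By a Chernoff bound and a union bound, a window of $\lceil8M(N/M+1+\ln2M)\rceil$ steps provides them with probability at least $1/2$. Its expected duration is thus $O(N+M\log M)$.

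**Total.** Apply Theorem 1 with prices proportional to

$$t_d=4^d+M^{1-1/j}4^{d/j}+\mathbf 1\{d=h\}M\log M.$$

The sum $\sum_d\sqrt{t_d/2^d}$ has three contributions:

- The levels with $4^d\ge M$ give $O(N^{1/4})$, apart from the last term of $t_h$.
- That last term gives $O(M^{1/4}\sqrt{\log M})$.
- The levels with $4^d<M$ give $O(M^{1/4}\log M)$ if $j=2$. If $j=3$, they form a geometric sum of size $O(M^{1/3})$.

The square of the sum is therefore $O(\sqrt N+W)$. Running $\lceil\log_4(1/\epsilon)\rceil$ phases proves the corollary. ∎

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[3] H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in ℓ1 geometry. *ICML*, 2021.

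[4] T. Chen, G. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

[5] T. Chen, Y. Sun, and W. Yin. LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning. arXiv:2002.11360, 2020.

[6] T. Chen, Z. Guo, Y. Sun, and W. Yin. CADA: Communication-adaptive distributed Adam. arXiv:2012.15469, 2020.

[7] A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

[8] D. Driggs, M. Ehrhardt, and C.-B. Schönlieb. Accelerating variance-reduced stochastic gradient methods. *Mathematical Programming*, 2022.

[9] M. Glasgow and M. Wootters. Asynchronous distributed optimization with stochastic delays. *AISTATS*, 2022.

[10] W. Jiang, D. Yu, and Z. Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.

[11] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

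[12] D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[13] R. Leblond, F. Pedregosa, and S. Lacoste-Julien. ASAGA: Asynchronous parallel SAGA. *AISTATS*, 2017.

[14] J. D. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] X. Qian, Z. Qu, and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *JMLR*, 2021.

[17] S. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. On variance reduction in stochastic gradient descent and its asynchronous variants. *NeurIPS*, 2015.

[19] Z. Tovmasyan, A. Maranjyan, and P. Richtárik. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871, 2026.

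[20] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.

[21] A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

[22] A. Tyurin, K. Gruntkowska, and P. Richtárik. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. *NeurIPS*, 2024.

[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[25] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[26] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

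[27] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
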